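# The Function Norms Induced by Weight Decay and Path Regularization Are Uncomputable at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The norm of the weights of a neural network is not determined by the function that the network computes. The standard remedy is to minimize it over all networks of the given depth that compute the same function on the data distribution. The resulting function norms control generalization independently of width. Evaluating any function norm of a deep ReLU network is known to be NP-hard. We prove that the norms induced by weight decay and by the path norm are uncomputable at every fixed depth, and cannot even be approximated within some fixed factor greater than one. This holds for one data distribution, produced by a ReLU generator, and along one line segment in the weight space of one architecture. The unit ball can meet such a segment in an arbitrary recursively enumerable set of rationals with at least two elements. It follows that the natural sampling estimate is inconsistent, and that the width needed to nearly minimize the penalty has no computable bound.

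## 1 Introduction

Classical regularizers measure the learned function, and they can be evaluated. For linear models and kernel machines, the squared norm of the function is an explicit quadratic form in the parameters.

Rannen Triki, Berman and Blaschko [1] asked whether deep networks admit such a regularizer. They observed that weight decay depends on the parameterization, and proved that every function norm is NP-hard to compute for ReLU networks of depth at least four. They then proposed an $L_2$ norm weighted by a distribution $Q$, such as the output of a generative model, which can be estimated by sampling.

A separate line of work turns the weight penalty itself into a function norm, by minimizing it over all networks that express the function. This is the *representation cost*. With one hidden layer it leads to the variation and Barron norms [2–5]. With more layers, weight decay induces a quasi-norm [6] and the path norm induces a norm [7, 8]. Their balls obey generalization bounds that do not depend on width [7, 9]. They therefore have the statistical property sought in [1], and it remains to ask whether they can be computed or estimated.

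Known hardness results in this area include those for network equivalence [10], for minimizing the number of neurons [11], and the $\exists\mathbb R$-completeness of training [12]. Once the widths are fixed, exact representation is decidable [13]. Lebesgue and Sobolev norms of networks can be computed with certified error [14]. To our knowledge, no undecidability result was known for representation costs at a fixed depth.

In this work we show that both induced norms (Section 2) are uncomputable at every depth, with a constant gap (Section 3). The functions involved are given as networks of one fixed size, so their norms are finite and uniformly bounded. We then derive consequences for sampling and for width (Section 4).

The proof has two ingredients. The first expresses every recursively enumerable set of rationals in $[0,1]$, with a constant gap, by linear equalities in law between finitely valued random vectors. It combines the Davis–Putnam–Robinson–Matiyasevich theorem [15] with the relative property (T) behind Margulis's expanders [16, 17]. It does not use the recently announced undecidability of Hilbert's tenth problem over $\mathbb Q$ [18]. The second ingredient forces any deep network of nearly minimal penalty to store such a random vector in its first layer. The idea of an undecidable gap between finite objects and their limits comes from MIP\*=RE [19] and from subgroup tests [20]; we use none of their results.

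## 2 Function norms induced by weight penalties

Let $\sigma(s)=\max(s,0)$. A network $\theta$ with $L\ge1$ hidden layers computes $f_\theta=z^{L+1}\in\mathbb R$, where
$$z^1=W_1x+b_1,\qquad z^{l+1}=W_{l+1}\sigma(z^l)+b_{l+1}.$$
Its weights are real and its widths are finite but arbitrary. We consider two penalties,
$$P_{\rm wd}(\theta)=\prod_{l=1}^{L+1}\|W_l\|_F,\qquad P_{\rm path}(\theta)=|W_{L+1}|\cdots|W_1|\mathbf 1,$$
where absolute values of matrices are entrywise. The first is weight decay in homogeneous form: the infimum of $\sum_l\|W_l\|_F^2$ over rescalings of the layers that preserve $f_\theta$ is $(L+1)P_{\rm wd}^{2/(L+1)}$. As usual, biases are not penalized.

**Definition 1 (induced norm).** Fix $L$ and a penalty $P$. For a function $f$ on $\mathcal X\subset\mathbb R^d$, let
$$\|f\|_{\mathcal X}=\inf\{P(\theta):f_\theta=f\text{ on }\mathcal X\}.$$
We write $\|f\|_Q$ when $\mathcal X$ is the support of a distribution $Q$.

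This quantity is absolutely homogeneous and vanishes exactly on constants. Placing two networks side by side shows that its $p$-th power is subadditive, with $p=1$ for the path norm and $p=2/(L+1)$ for weight decay. Modulo constants it is thus a norm, except for weight decay with $L\ge2$, where it is a quasi-norm. We say "norm" in all cases.

**Definition 2.** A *generator distribution* is the law of $G(Z)$, where $Z$ is standard Gaussian and $G$ is a ReLU network with rational parameters.

## 3 Uncomputability of the induced norms

**Theorem 1.** *Fix $L\ge1$ and either penalty. Let $\mathcal H\subset\mathbb Q\cap[0,1]$ be recursively enumerable, with at least two elements. There are a generator distribution $Q$, a rational $c>0$, and networks $(f_a)_{a\in[0,1]}$ such that*
$$\|f_a\|_Q\le1\quad\text{if }a\in\mathcal H,\qquad\qquad \|f_a\|_Q\ge1+c\quad\text{if }a\notin\mathcal H.$$
*The networks share one architecture with $L$ hidden layers, and their parameters are affine functions of $a$ with rational coefficients.*

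Consider the dense, recursively enumerable set
$$\mathcal H=(\mathbb Q\cap[0,1])\setminus\{1/n:\text{the $n$-th Turing machine does not halt}\}.\tag{1}$$
Comparing $\|f_{1/n}\|_Q$ with $1$ and $1+c$ decides whether machine $n$ halts. This gives the following.

**Corollary 1.** *For every $L$ and either penalty, there are a generator distribution $Q$ and a constant $\gamma>1$ such that no algorithm approximates $\|f\|_Q$ within a factor $\gamma$ from the rational parameters of $f$. This holds even for one fixed architecture.*

We prove Theorem 1 by a reduction from a problem about random vectors.

**Definition 3.** A *test* consists of a finite set $T$, rational affine subspaces $V_\tau\subset\mathbb R^k$ for $\tau\in T$, and finitely many pairs of rational affine maps $A_i,B_i:\mathbb R^k\to\mathbb R^{k_i}$. An *assignment* is a finitely valued random pair $(\tau,X)$ with $\tau$ uniform on $T$ and $X\in V_\tau$. Its *defect* is $\sum_i d_{\rm TV}(A_iX,B_iX)$, where $d_{\rm TV}$ is the total variation distance between laws.

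**Lemma 1.** *For every nonempty recursively enumerable $\mathcal H\subset\mathbb Q\cap[0,1]$ there are a test and a constant $C$ with the following properties.*

1. *Every $a\in\mathcal H$ has an assignment of defect zero with $X_1=a$ and $\|X\|\le C$ surely.*
2. *Every assignment satisfies $\Pr(X_1\notin\mathcal H)\le C\cdot\mathrm{defect}$.*

*Proof.* See Supplementary Material, Section A. ∎

The second lemma controls the deeper layers. Let $\mathcal T$ be a set of $M\ge2$ *types* with signs $s_t=\pm1$. Write the input as $(\kappa,y,x')$ with $y\in\mathbb R^{\mathcal T}$. The coordinates $\kappa$, and a function $\Psi$, depend on the penalty.

- For weight decay, $\kappa$ is one coordinate and $\Psi(\kappa,g)=\sigma(\kappa)+g$.
- For the path norm, $\kappa=(\kappa_2,\dots,\kappa_L)$ and $\Psi(\kappa,g)=\sigma(\kappa_L+\sigma(\kappa_{L-1}+\cdots\sigma(\kappa_2+g)\cdots))$. If $L=1$, then $\Psi=g$.

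The coordinates of $(\kappa,y)$ are the *frame coordinates*, and $D$ is their number. For $R,\rho>0$ put
$$F=[-2R,2R]^D\times\{0\},\qquad \varphi=\Psi\Big(\kappa,\sum_t s_t\sigma(y_t)\Big),\qquad \mathcal B=\{\kappa=R\mathbf 1,\ \|(y,x')\|\le\rho\}.$$
For a continuous piecewise linear function on a segment, $\operatorname{var}$ denotes the sum of the absolute jumps of its slope.

**Lemma 2.** *Given $L$, $M$ and $\rho$, the following holds for all sufficiently large $R$. Consider a sequence of networks with $L$ hidden layers and a fixed input dimension, such that $f_\theta=\varphi$ on $F$ and $P(\theta)\le D+o(1)$. Then on $\mathcal B$,*
$$f_\theta=\sum_{t\in\mathcal T}\sum_{j\in I_t}\lambda_j\,\sigma(y_t+\psi_j)+r.\tag{2}$$
*Here each $I_t$ is finite and $\sum_{j\in I_t}|\lambda_j|\le1+o(1)$. For $j\in I_t$, the function $\psi_j$ is affine in the coordinates of $(y,x')$ other than $y_t$, and $\max_j\|\nabla\psi_j\|=o(1)$. Finally, $\operatorname{var}r=o(1)$ uniformly over segments in $\mathcal B$.*

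*Proof.* See Supplementary Material, Section B. ∎

### 3.1 Construction

Take the test of Lemma 1 and add the pair $A_0=B_0=\mathrm{id}$. The maps $A=(A_i)_i$ and $B=(B_i)_i$ take values in $\mathcal V=\prod_i\mathbb R^{k_i}$, whose factors we call *blocks*. The types are the pairs $t=(\tau,\pm)$, with $s_t=\pm1$.

Since $\mathcal H$ has two elements, $X_1$ is nonconstant on each $V_\tau$. Map $V_\tau\cap\{X_1=a\}$ by $A$ if $t=(\tau,+)$, and by $B$ if $t=(\tau,-)$. The image is $p_t(a)+E_t$, where $p_t$ is a rational affine map and $E_t\subset\mathcal V$ is a rational linear subspace independent of $a$.

The input is $(\kappa,y,q,v,h)$, with $q\in\mathbb R^{\mathcal T}$, $v\in\mathcal V$ and $h\in\mathbb R$. Put $x'=(q,v)$ and $\rho=3M+2$, and fix an integer $R\ge3$ as in Lemma 2. We use three kinds of *cells*, all in the hyperplane $h=1$.

- The frame $F$.
- For each type $t$, a cell $K_t$. On it $\kappa=R\mathbf 1$, $q=e_t$, $y_t\in[-1,1]$, $y_{t'}\in[-3,-2]$ for $t'\ne t$, and $v\in E_t^\perp$.
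- For each block $i$, a cell $J_i$. On it $\kappa=R\mathbf 1$, $q=0$, $y=s\mathbf 1$ with $s\in[-1,1]$, and $v$ lies in block $i$.

In the last two cases, $v$ ranges over a rational parallelepiped that is centered at $0$, lies in the unit ball and spans the stated subspace. Let $\mathcal X$ be the union of the segments from the origin to the points of the cells. Section C shows that $\mathcal X$ is the support of a generator distribution $Q$.

Choose $\varepsilon_0>0$ so that $\|p_t(a)\|$, $\|AX\|$ and $\|BX\|$ are at most $1/\varepsilon_0$ whenever $a\in[0,1]$ and $\|X\|\le C$. For $0<\varepsilon\le\varepsilon_0$, put $\ell_t=y_t+2(q_t-h)$ and
$$g_a=\sum_t s_t\Big[\sigma(y_t)+\sigma\big(\ell_t+\varepsilon\langle p_t(a),v\rangle\big)-\sigma(\ell_t)\Big],\qquad f_a=\Psi(\kappa,g_a).$$
Passing values through layers with the identity $s=\sigma(s)-\sigma(-s)$ gives $f_a$ the architecture required in Theorem 1.

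We have $\ell_t=y_t$ on $K_t$, and $\ell_t\le-1$ on the other cells $K_{t'}$ and on every $J_i$. Hence
$$g_a=\sum_ts_t\sigma(y_t)\ \text{ on }F,\qquad g_a=s_t\sigma\big(y_t+\varepsilon\langle p_t(a),v\rangle\big)\ \text{ on }K_t,\qquad g_a=0\ \text{ on }J_i.\tag{3}$$
On $K_t$ and $J_i$ we have $|g_a|\le2<R$, so $f_a-g_a$ is constant there.

The first-layer weights on $v$ will encode an assignment. The cells $K_t$ check its subspace conditions, and the cells $J_i$ check its equalities in law.

### 3.2 Proof of Theorem 1

**Upper bound.** Let $a\in\mathcal H$, and let $(\tau,X)$ be the assignment from Lemma 1. The function
$$g=\sum_{\tau_0\in T}\mathbb E\Big[\sigma\big(y_{(\tau_0,+)}+\varepsilon\langle AX,v\rangle\big)-\sigma\big(y_{(\tau_0,-)}+\varepsilon\langle BX,v\rangle\big)\ \Big|\ \tau=\tau_0\Big]$$
is a finite network with one hidden layer. It satisfies all three identities in (3):

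- On $F$ we have $v=0$.
- On $K_t$ only neurons of type $t$ can be active, and their vectors $AX$ or $BX$ differ from $p_t(a)$ by elements of $E_t$, which are orthogonal to $v$.
- On $J_i$ the positive and negative parts cancel, because $A_iX$ and $B_iX$ have the same law.

By positive homogeneity, $\Psi(\kappa,g)=f_a$ on $\mathcal X$.

For weight decay, balance the incoming and outgoing weights of each neuron of $\sigma(\kappa)+g$. This gives penalty at most $D+O(\varepsilon)$. On a bounded set, a neuron with unit weight and a large bias transmits its input up to a constant. Appending $L-1$ such neurons therefore leaves the penalty unchanged. For the path norm, transmit each $\kappa_l$ to layer $l$ in the same way. The penalty is at most $M+(L-1)+O(\varepsilon)$. In both cases
$$\|f_a\|_Q\le D+O(\varepsilon)\quad\text{uniformly in }a\in\mathcal H.\tag{4}$$

**Lower bound.** We claim that some rational $\delta>0$ satisfies
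$$\|f_a\|_Q\ge D+\delta\quad\text{for all }a\in[0,1]\setminus\mathcal H\text{ and all }\varepsilon\in(0,\varepsilon_0].\tag{5}$$
Suppose not. Then there is a sequence of triples $(a,\varepsilon,\theta)$ with $a\notin\mathcal H$, $f_\theta=f_a$ on the cells, and $P(\theta)\le D+o(1)$. Setting $h=1$ and absorbing its weights into the biases does not increase $P$. Lemma 2 gives (2) on $\mathcal B$, which contains every $K_t$ and $J_i$.

*The cells $K_t$.* Vary $y_t$ over $[-1,1]$, and fix the other coordinates of $K_t$ generically. We may arrange that $|\varepsilon\langle p_t(a),v\rangle|<1$. We may also arrange that, for $j\in I_t$, the equality $\psi_j=\varepsilon\langle p_t(a),v\rangle$ holds at the chosen coordinates only if it holds throughout $K_t$.

By (3), the slope of $f_\theta$ jumps by $s_t$ at $y_t=-\varepsilon\langle p_t(a),v\rangle$. The remainder $r$ and the neurons of other types contribute $o(1)$ to this jump. Let
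$$G_t=\{j\in I_t:\ s_t\lambda_j>0\text{ and }\psi_j=\varepsilon\langle p_t(a),v\rangle\text{ on }K_t\}.$$
Then $\sum_{j\in G_t}|\lambda_j|=1+o(1)$. The other neurons of $I_t$ have total absolute coefficient $o(1)$, and we absorb them into $r$.

For $j\in G_t$, write the coefficient of $v$ in $\psi_j$ as $\varepsilon U_j$. The identity on $K_t$ shows that $U_j\in p_t(a)+E_t$ and that $\psi_j$ does not depend on $y$. Also, $\psi_j$ vanishes somewhere on $K_t$ and has gradient $o(1)$. Thus $\psi_j=o(1)$ uniformly on $\mathcal B$.

*The cells $J_i$.* Here $f_\theta$ is constant. For each fixed $v$, the function
$$s\mapsto\sum_t\sum_{j\in G_t}\lambda_j\sigma(s+\psi_j)$$
therefore has $\operatorname{var}=o(1)$ on $[-1,1]$, and all its kinks eventually lie inside this interval. Choose $v$ so that distinct restrictions $\psi_j|_{J_i}$ take distinct values. Then
$$\sum_\psi\Big|\sum_{j:\ \psi_j|_{J_i}=\psi}\lambda_j\Big|=o(1).$$
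The restriction $\psi_j|_{J_i}$ determines the $i$-th block $U_j^{(i)}$ of $U_j$. By the triangle inequality,
$$\sum_U\Big|\sum_{j:\ U_j^{(i)}=U}\lambda_j\Big|=o(1).\tag{6}$$

*The assignment.* Draw $\tau$ uniformly, draw $j\in G_{(\tau,+)}$ with probability proportional to $|\lambda_j|$, and put $X=U_j^{(0)}$. Then $X\in V_\tau$, $X_1=a$ and $U_j^{(i)}=A_iX$. Define $X'$ in the same way from the sets $G_{(\tau,-)}$. Equation (6) gives $d_{\rm TV}(A_iX,B_iX')=o(1)$ for every $i$. The case $i=0$ says that $d_{\rm TV}(X,X')=o(1)$. Hence $(\tau,X)$ has defect $o(1)$, although $X_1\notin\mathcal H$ surely. This contradicts Lemma 1 and proves (5).

Finally, fix a rational $\varepsilon$ for which the bound in (4) is at most $D+\delta/2$, and divide $f_a$ by $D+\delta/2$. The theorem follows with $c=\delta/(2D+\delta)$. ∎

## 4 Sampling and optimization

Sampling circumvents the hardness of the weighted $L_2$ norm [1]. The corresponding estimate of $\|f\|_Q$ is $\|f\|_{S_m}$, the least penalty needed to interpolate $f$ on the first $m$ points $S_m$ of an i.i.d. sequence from $Q$. In this section $Q$, $c$ and $f_a$ come from Theorem 1 applied to the set (1).

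**Proposition 1.** *For every $a\in[0,1]$ and every finite $S\subset\operatorname{supp}Q$, we have $\|f_a\|_S\le1$. Thus for $a\notin\mathcal H$, the sampling estimate is too small by at least $c$ at every sample size.*

*Proof.* On the finite-dimensional space $\mathbb R^S$, the function $\|\cdot\|_S^p$ is finite, subadditive and absolutely $p$-homogeneous. It is therefore continuous. The bound holds on the dense set $\mathcal H$, and so it holds for all $a$. ∎

The density of $\mathcal H$ also shows that the induced norm is not lower semicontinuous under uniform convergence. Its lower semicontinuous envelope, the infinite-width cost [3, 4, 6], is at most $1$ on every $f_a$. On all of $\mathbb R^d$, infinitely wide shallow networks of finite cost express no new piecewise linear functions [21]. On the support of $Q$, they express some finite networks at a cost that no finite network approaches.

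The exact norm is the one that appears when the data grow at a fixed architecture. Let a superscript $(N)$ restrict the infimum in Definition 1 to widths at most $N$.

**Proposition 2.** *For weight decay and $a\notin\mathcal H$, almost surely*
$$\lim_{m\to\infty}\lim_{N\to\infty}\|f_a\|^{(N)}_{S_m}\le1,\qquad \lim_{N\to\infty}\lim_{m\to\infty}\|f_a\|^{(N)}_{S_m}=\|f_a\|_Q\ge1+c.$$

*Proof.* The first claim is Proposition 1. For the second, fix $N$. The sequence $\|f_a\|^{(N)}_{S_m}$ is nondecreasing and is at most $\|f_a\|_Q^{(N)}$. Suppose its limit is finite, and take nearly optimal interpolants. After balancing the layers, their weights are bounded.

Their biases can be bounded too, one layer at a time, because the support is compact. Raise very negative biases of neurons that are never active. Lower very positive biases of neurons that are always active, and compensate in the next layer. Interpolation then bounds the output bias.

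A subsequence now converges. The samples are almost surely dense in the support, so the limit network equals $f_a$ there. Hence $\lim_m\|f_a\|^{(N)}_{S_m}=\|f_a\|_Q^{(N)}$. Let $N\to\infty$. ∎

**Proposition 3.** *If machine $n$ halts, let $N(n)$ be the least width of a network that equals $f_{1/n}$ on $\operatorname{supp}Q$ and has penalty below $1+c$. Then $N(n)$ is finite, but has no computable upper bound.*

*Proof.* Such a network exists exactly when machine $n$ halts. Its existence at a given width is a first-order statement about the reals, and is decidable [13]. A computable bound on the width would thus decide halting. ∎

## 5 Discussion and Conclusions

Minimizing a weight penalty over all parameterizations produces a measure of the function that controls generalization. We have shown that this measure cannot be evaluated by any algorithm, at any fixed depth. Along one segment in weight space it can detect whether a weight is rational, or whether it encodes a halting computation.

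The result concerns exact representation by finite networks, on data concentrated on low-dimensional pieces. We have not estimated the dimension or the gap $c$. Two questions remain open: whether the infinite-width envelope is computable, and whether Theorem 1 holds for $L\ge2$ when the data fill a cube.

# Supplementary Material

*Section A constructs the tests of Lemma 1. Section B proves Lemma 2. Section C constructs the generator.*

## A Tests for recursively enumerable sets

We use two published theorems.

**Diophantine sets** [15]. Every recursively enumerable subset of $\mathbb Z^2$ is the projection, onto the first two coordinates, of the set of integer zeros of a polynomial with integer coefficients.

**Relative property (T)** [16; 17, Section 4.2]. Let $\Sigma\subset\mathbb Z^2\rtimes SL_2(\mathbb Z)$ consist of the two unit translations and the two elementary shears. There is $\lambda_0>0$ such that, in every unitary representation with no nonzero $\mathbb Z^2$-invariant vector, every vector $\xi$ satisfies
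$$\max_{\gamma\in\Sigma}\|\gamma\xi-\xi\|^2\ge\lambda_0\|\xi\|^2.\tag{7}$$

### A.1 Definitions

For $\emptyset\ne Y\subset Z\subset\mathbb R^p$, let $X^\circ$ denote the first $p$ coordinates of $X$. The pair $(Y,Z)$ is *testable* if some test and some constant $C$ have two properties.

- *Completeness:* every $y\in Y$ has an assignment of defect zero with $X^\circ=y$ and $\|X\|\le C$ surely.
- *Soundness:* every assignment satisfies $\Pr(X^\circ\notin Z)\le C\cdot\mathrm{defect}$.

A set $Z$ is *testable* if $(Y,Z)$ is testable for every bounded nonempty $Y\subset Z$. Lemma 1 says that $\mathcal H$ is testable.

A *system* consists of finitely many testable pairs $(Y_j,Z_j)$ with rational affine maps $\Pi_j$, together with finitely many pairs $(A_i,B_i)$ as in Definition 3. A finitely valued $X$ *satisfies* the system if $\Pi_jX\in Y_j$ surely for every $j$, and $A_iX$ has the law of $B_iX$ for every $i$. The *error* of an arbitrary finitely valued $X$ is
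$$\mathrm{err}=\sum_j\Pr(\Pi_jX\notin Z_j)+\sum_id_{\rm TV}(A_iX,B_iX).$$

**Lemma 3 (composition).** *Suppose that, for some system and constant $C$, every $y\in Y$ has a satisfying $X$ with $X^\circ=y$ and $\|X\|\le C$. Suppose also that every finitely valued $X$ obeys $\Pr(X^\circ\notin Z)\le C\cdot\mathrm{err}$. Then $(Y,Z)$ is testable.*

*Proof.* For each $j$, adjoin the label $\tau_j$ and the variables $X^{(j)}$ of a test for $(Y_j,Z_j)$. The new label is $(\tau_j)_j$. Its subspace imposes the subspace conditions of all these tests, and the equations $(X^{(j)})^\circ=\Pi_jX$. Keep all the equalities in law.

For completeness, draw the pairs $(\tau_j,X^{(j)})$ independently given $X$, from the assignments of defect zero for $\Pi_jX$. Given $X$, the new label is uniform and the adjoined equalities in law hold. They therefore hold unconditionally. For soundness, each $(\tau_j,X^{(j)})$ is an assignment of its own test. So the error of $X$ is at most a constant times the total defect. ∎

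In particular, we may combine testable conditions by conjunction, and introduce auxiliary variables whose intended values are bounded.

**Lemma 4.** *A finite union $S=\bigcup_{\tau\in\mathbb Z/r}S_\tau$ of nonempty rational affine subspaces is testable.*

*Proof.* Use vector variables $P_i,U_i$ for $i\in\mathbb Z/r$, and one more variable $V$. The output is $P_0$. Label $\tau$ imposes $V\in S_\tau$ and $U_i=P_{i+\tau}$ for all $i$. Require each $U_i$ to have the law of $V$.

Given $y\in S_j$, put $P_0=y$, let $P_i$ be a fixed point of $S_{j+i}$ for $i\ne0$, and put $V=P_{\tau-j}$. Then $V$ and every $U_i$ have the law of $P_\tau$. Conversely, in any assignment $P_0$ is one of the $U_i$, while $V\in S$ surely. Hence $\Pr(P_0\notin S)\le\sum_id_{\rm TV}(U_i,V)$. ∎

### A.2 Testing finite order

Let $H$ be either the additive group $\mathbb R$ or the multiplicative group $\mathbb S=\{u\in\mathbb Q(i):|u|=1\}\subset\mathbb R^2$. Write $o$ for its identity and $\Gamma\subset H^3$ for the graph of its group law. For $\eta\in H$, define
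$$\mathcal A_\eta=(\mathbb R\times H)/\langle(1,\eta)\rangle.$$
Each element has a unique representative in $[0,1)\times H$. Let
$$Z_H=\{(\alpha,\eta,z)\in\mathbb R\times H^2:\ (\alpha,z)\text{ has finite order in }\mathcal A_\eta\}.$$

**Lemma 5.** *If $\Gamma$ is testable, then $(Y,Z_H)$ is testable for every bounded nonempty $Y\subset Z_H\cap\{0\le\alpha\le1\}$.*

*Proof.* **Addition.** We first express the relation $(r,u)+(r',u')=(r'',u'')$ in $\mathcal A_\eta$. With auxiliary variables $b,v,w$, require
$$r+r'=r''+b,\qquad (b,v)\in\{(0,o),(1,\eta)\},\qquad (u,u',w),\ (u'',v,w),\ (\eta,o,\eta)\in\Gamma.$$
These conditions are testable by Lemma 4 and the hypothesis. They imply that $\eta,u,u',u''\in H$ and that the relation holds. They can be met whenever the relation holds with carry $b\in\{0,1\}$.

**The system.** Its variables are $\pi=(\alpha,\eta,z)$, five points $x_1,\dots,x_5$, and the auxiliary variables for the three additions
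$$x_3=x_1+x_2,\qquad x_4=x_1+(\alpha,z),\qquad x_5=x_2+(\alpha,z)\qquad\text{in }\mathcal A_\eta.$$
Require $(\pi,x_1,x_2)$ to have the same law as each of
$$(\pi,x_3,x_2),\quad(\pi,x_1,x_3),\quad(\pi,x_4,x_2),\quad(\pi,x_1,x_5).\tag{8}$$

**Completeness.** For $\pi\in Y$, draw $x_1,x_2$ independently and uniformly from the finite subgroup generated by $(\alpha,z)$. Use representatives in $[0,1)\times H$ for all five points. The carries are $0$ or $1$, and the laws agree. All values are uniformly bounded. This is clear for $\mathbb S$. For $\mathbb R$, finite order forces $z=\alpha\eta$, so the representatives have the form $(r,r\eta)$.

**Soundness.** Consider the set
$$\mathcal S=\{(\pi,x,x'):\ \pi\in(\mathbb R\times H^2)\setminus Z_H,\ \ x,x'\in\mathcal A_\eta\}.$$
The group $\mathbb Z^2\rtimes SL_2(\mathbb Z)$ acts on it. Matrices act on the pair $(x,x')$, and $(k,l)\in\mathbb Z^2$ adds $k(\alpha,z)$ to $x$ and $l(\alpha,z)$ to $x'$. All $\mathbb Z^2$-orbits are infinite, so (7) applies to $\ell^2(\mathcal S)$.

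Given any finitely valued choice of the variables, let $\mathcal E$ be the event that the conditions for all three additions hold. Restrict to the event $\mathcal E\cap\{\pi\notin Z_H\}$, and let $\mu$ be the resulting subprobability law of the image of $(\pi,x_1,x_2)$ in $\mathcal S$. On the same event, the four triples in (8) induce the measures $\gamma\mu$ for $\gamma\in\Sigma$.

Removing the restriction to $\mathcal E$ changes each of these measures on $\mathcal S$ by mass at most $\Pr(\mathcal E^c)$. Thus $\|\gamma\mu-\mu\|_1\le2\,\mathrm{err}$. Applying (7) to $\xi=\sqrt\mu$ gives
$$\lambda_0\,\mu(\mathcal S)\le\max_\gamma\|\gamma\xi-\xi\|_2^2\le\max_\gamma\|\gamma\mu-\mu\|_1\le2\,\mathrm{err}.$$
Hence $\Pr(\pi\notin Z_H)\le(1+2/\lambda_0)\,\mathrm{err}$, and Lemma 3 applies. ∎

### A.3 Proof of Lemma 1

We apply Lemma 5 twice, using Lemma 3 throughout.

**Products.** For $H=\mathbb R$, the graph $\Gamma$ is a linear subspace. The class of $(\alpha,z)$ has finite order exactly when $k\alpha=m$ and $kz=m\eta$ for some integers $k\ge1$ and $m$. Thus
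$$Z_{\mathbb R}=\{(\alpha,\eta,\alpha\eta):\alpha\in\mathbb Q,\ \eta\in\mathbb R\}.$$
For an integer $K\ge1$, membership is invariant under
$$(\alpha,\eta,z)\mapsto\Big(\frac{\alpha+K}{2K},\ \eta,\ \frac{z+K\eta}{2K}\Big).$$
This removes the restriction $0\le\alpha\le1$ in Lemma 5, so $Z_{\mathbb R}$ is testable.

**Polynomial equations.** The condition $(\alpha,0,0)\in Z_{\mathbb R}$ says that $\alpha$ is rational. By introducing variables for partial products, we can therefore test the set of rational solutions of any finite system of polynomial equations with rational coefficients. In particular, the graph of the group law of $\mathbb S$ is testable.

**Reciprocals of integers.** Apply Lemma 5 with $H=\mathbb S$ and the constant $z=\zeta=(2+i)/(2-i)$. If $(\alpha,\eta,\zeta)\in Z_{\mathbb S}$, then $k\alpha=m$ and $\zeta^k=\eta^m$ for some integers $k\ge1$ and $m$. Let $\nu$ be the valuation of $\mathbb Q(i)$ at the prime $2+i$. Since $\nu(\zeta)=1$, we get $k=m\,\nu(\eta)$. Hence $\nu(\eta)\ne0$ and $\alpha=1/\nu(\eta)$.

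Conversely, $(1/n,\zeta^n,\zeta)\in Z_{\mathbb S}$ for every $n\ge1$, and these triples are bounded. Therefore the pair
$$\big(\{1/n:n\ge1\},\ \{1/n:n\in\mathbb Z\setminus\{0\}\}\big)\tag{9}$$
is testable.

**Conclusion.** Choose an integer polynomial $\Phi(x_1,\dots,x_r)$ whose integer zeros project onto $\{(x_1,x_2):x_2\ge1,\ x_1/x_2\in\mathcal H\}$. Substitute $x_i=1/\alpha_i-1/\beta_i$ in
$$\Phi(x)=0,\qquad ax_2=x_1,$$
and clear denominators. Impose the resulting polynomial equations, and impose (9) on every $\alpha_i$ and $\beta_i$.

Every integer is a difference of two positive integers, so every $a\in\mathcal H$ has a solution with all variables in $[0,1]$. Conversely, suppose the equations hold and every $\alpha_i,\beta_i$ is the reciprocal of a nonzero integer. Then $x$ is an integer zero of $\Phi$, and $a=x_1/x_2\in\mathcal H$. Lemma 3 completes the proof. ∎

## B Proof of Lemma 2

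### B.1 Definitions

A *$k$-path* starts at input coordinate $k$, visits one neuron in each hidden layer, and ends at the output. Its *signed weight* is the product of the weights on its edges, and its *weight* is the absolute value of that product. It is *active* at $x$ if all its hidden neurons have positive preactivation there.

Call an interior point of $F$ *regular* if all preactivations and activations are affine near it within $F$. Almost every point of $F$ is regular. At a regular point, for a frame coordinate $k$, the derivative $\partial_kf_\theta$ is the sum of the signed weights of the active $k$-paths. The same holds at all but finitely many points of any segment parallel to $e_k$.

Define nonnegative vectors indexed by the neurons of layer $l$:
$$c_k^l=|W_l|\cdots|W_1|e_k,\qquad u^l=\big(|W_{L+1}|\cdots|W_{l+1}|\big)^\top.$$
The total weight of the $k$-paths is $\omega_k=\langle u^l,c_k^l\rangle$, for every $l$. Both $z_i^l$ and $\sigma(z_i^l)$ are $c_k^l(i)$-Lipschitz in coordinate $k$.

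A vector $\Delta$ on layer $l$ is *negligible* if $\langle u^l,|\Delta|\rangle=o(1)$. Absolute values, minima and positive parts of vectors are entrywise.

### B.2 Path weights are tight

We first show that
$$\omega_k=1+o(1)\ \text{ for frame coordinates},\qquad \omega_k=o(1)\ \text{ for the others}.\tag{10}$$

**Path norm.** Each frame coordinate has $|\partial_k\varphi|=1$ on an open subset of $F$, so $\omega_k\ge1$. Since $\sum_k\omega_k=P_{\rm path}\le D+o(1)$, (10) follows.

**Weight decay.** Rescale the layers so that $\|W_l\|_F=1$ for $l\ge2$. Then $\|W_1\|_F\le D+o(1)$ and $\|u^l\|\le1$. Let $w_j$ be the rows of $W_1$, and let $\bar w_j$ be their frame parts. For $\xi\in\mathbb R^D$, put
$$\omega(\xi)=\sum_ju_j^1|\langle\bar w_j,\xi\rangle|.$$
Here $\varphi$ is a signed sum of the ReLUs of the frame coordinates. The values of $\partial_\xi\varphi$ in two suitable opposite orthants therefore differ by $\|\xi\|_1$. The chain rule bounds this difference by $\omega(\xi)$, so $\omega(\xi)\ge\|\xi\|_1$. Averaging over a standard Gaussian $\xi$ gives the first inequality in
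$$D\le\sum_ju_j^1\|\bar w_j\|\le\sum_ju_j^1\|w_j\|\le\|u^1\|\,\|W_1\|_F\le D+o(1).\tag{11}$$

Thus $\omega(\xi)-\|\xi\|_1$ is nonnegative, is $O(1)$-Lipschitz, and has Gaussian mean $o(1)$. It must tend to zero at each fixed $\xi$. Taking $\xi=e_k$ proves (10) for frame coordinates. For the others, use
$$|w_{jk}|^2\le2\|w_j\|\big(\|w_j\|-\|\bar w_j\|\big),$$
together with (11) and the Cauchy–Schwarz inequality.

### B.3 Activity and margins

Equation (10) has two consequences for a frame coordinate $k$.

**(A)** *At a regular point with $|\partial_k\varphi|=1$, the inactive $k$-paths have total weight $o(1)$. At a regular point with $\partial_k\varphi=0$, the active ones do.*

In the first case, the active paths of one sign already have weight at least $1$. So all other paths have weight at most $\omega_k-1$. In particular, up to weight $o(1)$, all $k$-paths have the same sign. This gives the second case.

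**(B)** *Suppose the segment $\{x+se_k:|s|\le S\}$ lies in $F$, and $|\partial_k\varphi|=1$ in its interior. Then $\big(Sc_k^l-\sigma(z^l(x))\big)_+$ is negligible for every hidden layer $l$.*

To see this, put $\chi(s)=\sigma(z^l(x+se_k))$ and $\bar c=W_l\cdots W_1e_k$. For all but finitely many $s$,
$$\langle u^l,|\chi'(s)-\bar c|\rangle\le\omega_k-1,\qquad \langle u^l,|\chi'(s)|\rangle\ge1.$$
The first inequality holds because only inactive paths contribute to the difference. The second follows from the chain rule. Since $|\bar c|\le c_k^l$, the vector $c_k^l-|\bar c|$ is negligible. Since $\chi(\pm S)\ge0$, we have entrywise
$$\chi(0)\ge S|\bar c|-\int_{-S}^S|\chi'(s)-\bar c|\,ds.$$
The integral is negligible, which proves (B).

### B.4 The roles of the layers

We prove two claims, with a constant $C_0$ that depends only on $M$ and $L$.

**(a)** *For distinct types $t,t'$, the vector $\min(c_t^1,c_{t'}^1)$ is negligible.*

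**(b)** *For each $2\le l\le L$ there is a coordinate $k$ of $\kappa$ such that $(c_t^l-C_0c_k^l)_+$ is negligible for every type $t$.*

Here the index $t$ stands for the input coordinate $y_t$.

**Weight decay.** By (10) and (11),
$$\sum_ju_j^1\big(\|\bar w_j\|_1-\|\bar w_j\|\big)=o(1).$$
Since $\|w\|_1-\|w\|\ge\frac12\min(|w_t|,|w_{t'}|)$, this gives (a).

For (b), (11) shows that $\|u^1\|\to1$. As $|W_2|^\top u^2=u^1$,
$$\big\||W_2|-u^2(u^1)^\top\big\|_F^2\le2-2\|u^1\|^2=o(1).$$
The vectors $c_k^1$ are bounded, so $\|c_k^2-\omega_ku^2\|=o(1)$ for every frame coordinate $k$. Hence $\|c_t^2-c_\kappa^2\|=o(1)$. The later matrices $|W_l|$ have operator norm at most one, so the same holds in every later layer. This gives (b) with $C_0=1$.

**Path norm.** Fix a type $t$, let $K=(L+2)(M+3)$, and assume $R\ge K$. Choose $x\in F$ very close to the point with $y=\mathbf 1$ and $\kappa=(M+2)\mathbf 1$, in such a way that
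$$x^1=x-2e_t,\qquad x^k=x-Ke_{\kappa_k}\quad(2\le k\le L)$$
are regular. At each $x^k$ we have $\partial_t\varphi=0$, and $\partial_{\kappa_{k+1}}\varphi=1$ if $k<L$.

Let $O_k$ be the set of hidden neurons that are inactive at $x^k$. By (A), up to weight $o(1)$, every $t$-path visits $O_k$ and no $\kappa_{k+1}$-path does.

For $k\ge2$, a neuron $i\in O_k$ of layer $l$ has $\sigma(z_i^l(x))\le Kc_{\kappa_k}^l(i)$. Apply (B) at $x$ to the coordinate $y_t$, with $S=\frac12$. It shows that
$$(c_t^l-2Kc_{\kappa_k}^l)_+\text{, restricted to }O_k\text{, is negligible.}\tag{12}$$

Consider the $t$-paths that visit $O_{k+1}$ in layer $l$ and visit $O_k$ in layer $l$ or later. Their weight is $\sum_{i\in O_{k+1}}c_t^l(i)\tilde u_i$, where $\tilde u_i\le u_i^l$ is the weight of the continuations from $i$ that visit $O_k$, counting $i$ itself. By (12), this is at most $o(1)$ plus $2K$ times the weight of the $\kappa_{k+1}$-paths that visit $O_k$. It is therefore $o(1)$.

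So, up to weight $o(1)$, every $t$-path visits $O_1,\dots,O_L$ in strictly increasing layers. There are only $L$ hidden layers, so its neuron in layer $l$ belongs to $O_l$. In other words, $c_t^l$ is negligible outside $O_l$. Together with (12), this gives (b) with the coordinate $\kappa_l$ and $C_0=2K$.

For $t'\ne t$ we have $|\partial_{t'}\varphi(x^1)|=1$. By (A), the vector $c_{t'}^1$ is negligible on $O_1$. Since $c_t^1$ is negligible outside $O_1$, (a) follows.

### B.5 Decomposition

Let $\Lambda^l$ be the sum of $c_k^l$ over the coordinates $k$ of $(y,x')$. Then $z_i^l$ is $\Lambda_i^l$-Lipschitz on $\mathcal B$. We divide each layer into *good* and *bad* neurons so that $\Lambda^l$ is negligible on the bad ones.

**The first layer.** By (a) and (10), the vector $\Lambda^1-\max_tc_t^1$ is negligible. Choose $\beta\to0$ slowly, and call $j$ good if
$$0<\Lambda_j^1\le(1+\beta)\max_tc_t^1(j).$$
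By Markov's inequality, $\Lambda^1$ is negligible on the other neurons. Put each good $j$ in the set $I_t$ of a maximizing type.

**The layers $l\ge2$.** Assume $R\ge2\rho MC_0$, and let $x_0$ be the center of $\mathcal B$. Apply (B) at $x_0$, with $S=R$, to the coordinate supplied by (b). Using (b) and (10), we obtain
$$\sigma(z^l(x_0))\ge2\rho\Lambda^l-\Delta$$
for a negligible $\Delta\ge0$. Call $i$ good if $\sigma(z_i^l(x_0))>\rho\Lambda_i^l$. Good neurons are active throughout $\mathcal B$. Bad neurons satisfy $\rho\Lambda_i^l\le\Delta_i$, as required.

**Expansion.** Starting from the output, replace $\sigma(z_i^l)$ by $z_i^l$ at each good neuron of layers $L,\dots,2$, and expand $z_i^l$ in terms of the previous layer. On $\mathcal B$, this writes $f_\theta$ as a constant plus a linear combination of activations. Only good neurons of the first layer and bad neurons of any layer appear. The coefficient of $\sigma(z_i^l)$ is at most $u_i^l$ in absolute value.

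We bound the bad terms by a standard estimate of second-order variation (compare [8]). If $z$ is piecewise linear and $\Lambda$-Lipschitz on a segment, then
$$\operatorname{var}\sigma(z)\le2\operatorname{var}z+2\Lambda.$$
Indeed, the negative slope jumps of $\sigma(z)$ occur where $z>0$, so they are jumps of $z$, and the sum of all signed jumps is at most $2\Lambda$. By induction, $\operatorname{var}\sigma(z_i^l)\le(2^{l+1}-2)\Lambda_i^l$ on every segment of $\mathcal B$. The bad terms therefore have total $\operatorname{var}=o(1)$, and we put them in $r$.

Finally, for $j\in I_t$, let $w_{jt}$ be its weight on $y_t$. On $\mathcal B$ we can write $z_j^1=w_{jt}(y_t+\psi_j)$ with $\|\nabla\psi_j\|\le\beta$. Then $\sigma(z_j^1)$ equals $|w_{jt}|\sigma(y_t+\psi_j)$ up to an affine function, which we also put in $r$. The resulting coefficients satisfy
$$\sum_{j\in I_t}|\lambda_j|\le\sum_ju_j^1|w_{jt}|=\omega_t=1+o(1).$$
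This is (2). ∎

## C The generator

Each cell has the form $m_j+M_j[-1,1]^k$, for a rational vector $m_j$, a rational matrix $M_j$ and a common $k$. Let $\phi_j:\mathbb R\to[0,1]$ be tent functions of height one, with rational breakpoints and disjoint supports. For $s\in\mathbb R$ and $z\in\mathbb R^k$, define
$$G(s,z)=\sum_j\Big[\phi_j(s)\,m_j+M_j\big(\sigma(z+\phi_j(s)\mathbf 1)-\sigma(z-\phi_j(s)\mathbf 1)-\phi_j(s)\mathbf 1\big)\Big].$$
The vector multiplied by $M_j$ is $z$ clipped to $[-\phi_j(s),\phi_j(s)]^k$, and at most one summand is nonzero. So $G$ is a rational ReLU network whose image is exactly the compact set $\mathcal X$. Since $G$ is continuous and a Gaussian has full support, the law of $G(s,z)$ for standard Gaussian $(s,z)$ has support $\mathcal X$. ∎
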